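\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{,}{,}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\cost}{\operatorname{cost}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\Nb}{\mathcal{N}}
\providecommand{\keywords}[1]{\textbf{{Keywords}} #1}

\title{Near-optimal Monte Carlo certificates for $k$-means clustering\\of log-concave mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $k$-means problem is hard to approximate when both $k$ and the dimension $m$ are large.
We show that this obstruction disappears for broad classes of mixture models, with no separation assumption and no relation between $k$ and $m$.
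We give a sub-linear Monte Carlo algorithm that returns $k$ centers together with a lower bound on the optimal value.
The bound holds with high confidence for every data set.
If the data come from a mixture of a bounded number of arbitrary log-concave distributions, then the cost of the centers is within a factor $1+\epsilon$ of the bound.
The same is true for mixtures of up to $k$ Gaussians whose covariances are all spherical, or all of effective rank above a constant depending only on $\epsilon$.
For fixed accuracy, the running time is $m\cdot\operatorname{poly}(k/w)$, where $w$ is the smallest mixing weight.
For mixtures of $k$ unrestricted Gaussians, we show that such an approximation is NP-hard.
\end{abstract}

\keywords{k-means clustering, approximation certificate, approximation scheme, log-concave measures, Gaussian mixture model}

\section{Introduction}

After running a clustering heuristic, one would like to know how much of the $k$-means objective is left to be gained.
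This calls for a lower bound on the optimal value that is cheap to compute, valid for any data, and nearly sharp for typical data.
It cannot be nearly sharp for all data, since $k$-means is APX-hard (\citet{AwasthiCKS:15}).
The best worst-case ratio in the literature is $3+\ln2+\epsilon$ (\citet{Anand:26}).

\citet{MixonV:17} observed that a lower bound for a small random sample, or \textit{sketch}, can be converted into a high-confidence lower bound for the whole data set.
Using the semidefinite relaxation of \citet{PengW:07} on the sketch, they certified a $3$-approximation for mixtures of two Gaussians in $\mathbb{R}^m$ with identity covariance.
\citet{ClumMVX:22} later treated equal-weight mixtures of $k$ such Gaussians and certified a fraction $(m-3k-2)/(m+1)$ of the optimal value.
Neither result requires separated clusters.
However, both rely on the dimension being so large that $k$ centers can barely reduce the variance within a component.
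They leave open whether sharp certificates exist when the optimal centers do more than locate the components, as happens for skewed covariances, for non-Gaussian shapes, and for large $k$.

A sharp certificate determines the optimal value up to a factor $1+\epsilon$, and so this is also a question about approximation schemes.
Such schemes are known for fixed $k$ (\citet{KumarSS:10}), for fixed dimension (\citet{CohenAddadKM:16,FriggstadRS:16}), and for stable instances (\citet{AwasthiBS:10}).
None of these covers even a single Gaussian when $k$ and $m$ both grow.
Classical quantization theory describes the limit $k\to\infty$ for a fixed distribution (\citet{GrafL:00}), but not uniformly over distributions and dimensions.
Recently, \citet{HuHX:26} showed that small uniform samples preserve $k$-means costs for many mixtures, which still leaves the task of solving the sample.

In this paper, we obtain $(1+\epsilon)$-optimal centers and matching certificates, for every $k$ and $m$, when the data come from a mixture of boundedly many log-concave distributions.
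The components may be Gaussians of any covariance, uniform distributions on convex bodies, or products of exponentials, and they may overlap arbitrarily.
The algorithm makes no attempt to learn them.
To our knowledge, no approximation scheme was known even for one log-concave distribution.
The proof rests on a dichotomy.
Where the mass of a ball grows quickly with its radius, a small fraction of the centers does almost as well as all of them, and so a greedy algorithm is nearly optimal.
Where the mass grows slowly at one scale, log-concavity forces polynomial growth at all larger scales, and so the data split into pieces that can be solved by enumeration.

The next section describes the method and states this result.
It also gives a companion result for mixtures of as many as $k$ Gaussians, which removes the condition $m\gg k$ from the model of \citet{ClumMVX:22}, and a hardness result that limits both.
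We then discuss what remains open.
The proofs occupy Sections~\ref{sec.valid}--\ref{sec.hard}.

\section{Method}

For a probability measure $\nu$ on $\mathbb{R}^m$ and a finite set $C$ of centers, put
\[
\cost(\nu,C)=\int\dist(x,C)^2\,d\nu(x),
\qquad
\val_k(\nu)=\inf_{|C|\leq k}\cost(\nu,C).
\]
Given data $\{x_i\}_{i\in T}$ and $S\subseteq T$, let $\mu_S$ denote the empirical measure of $\{x_i\}_{i\in S}$.
The $k$-means value of the data is $\val_k(\mu_T)$.
We measure time in arithmetic operations and assume random access to the data.

By a \textit{solver}, we mean a deterministic algorithm that receives $s$ points with empirical measure $\nu$ and returns a set of at most $k$ centers and a number $V$ such that
\begin{equation}
\label{eq.solver}
0\leq V\leq\val_k(\nu).
\end{equation}
Any solver can be inserted into the test of \citet{MixonV:17}.
Fix $\eta\in(0,\frac12]$, draw $\ell$ independent uniform sketches from $\binom{T}{s}$, and run the solver on each to get $V_1,\ldots,V_\ell$.
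The \textit{certifier} outputs
\[
B=\eta^{1/\ell}\min_{i\in[\ell]}V_i
\]
along with the centers $\widehat C$ from a sketch that attains the minimum.
Evaluating any fixed set of centers on the sketch shows that $\mathbb{E}V_i\leq\val_k(\mu_T)$.
Markov's inequality and independence then give
\begin{equation}
\label{eq.sound}
\mathbb{P}\big(B\leq\val_k(\mu_T)\big)\geq1-\eta
\qquad\text{for every data set.}
\end{equation}

We construct two solvers from the following standard ingredients.
First, for an absolute constant $\alpha$, local search finds in polynomial time a set of at most $n$ sketch points whose cost is at most $\alpha\val_n(\nu)$ (\citet{GuptaT:08}).
We call this the \textit{rough $n$-solution}.
Second, fix $\delta\leq1/20$ with $1/\delta$ an integer, and call an average of $1/\delta$ sketch points (repetitions allowed) a \textit{candidate}.
For every nonempty set $X$ of sketch points and every $c\in\mathbb{R}^m$, some candidate $c'$ satisfies
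\begin{equation}
\label{eq.average}
\sum_{x\in X}\|x-c'\|^2\leq(1+\delta)\sum_{x\in X}\|x-c\|^2.
\end{equation}
Indeed, this holds in expectation for an average of independent uniform draws from $X$ (\citet{InabaKI:94}).

The first solver measures progress against a small set $A$ of anchor centers.
Put
\[
r(x)=\dist(x,A),
\qquad
d\omega=r^2\,d\nu,
\qquad
\Omega=\omega(\mathbb{R}^m)=\cost(\nu,A).
\]
We refer to $\omega$ as \textit{weight}.
The \textit{gain} from additional centers $C$, at a point and on a set $X$, is
\[
g(x,C)=r(x)^2-\dist(x,A\cup C)^2,
\qquad
G_X(C)=\int_Xg(x,C)\,d\nu(x).
\]
With $Q=(2/\delta)^{1/\delta}$, define the neighborhood
\[
\Nb(x)=\Big\{y:\|y-x\|\leq Rr(x),~r(x)/Q\leq r(y)\leq Qr(x)\Big\}.
\]
The parameters are $\gamma\in(0,\frac14]$, $k_0\geq1/\gamma$, and $R,W\geq2$ subject to
\begin{equation}
\label{eq.RW}
R\geq4Q\big(1+\delta^{-1}\log(W/\delta)\big).
\end{equation}

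\medskip
\noindent\textbf{Solver I.}
If $k\leq k_0$, return the best set $C$ of at most $k$ candidates and $V=\cost(\nu,C)/(1+\delta)$.
Otherwise, put $h=\lfloor\gamma k\rfloor$ and let $A$ be the rough $h$-solution.
If $\Omega=0$, return $A$ and $V=0$.
If not, proceed as follows.
\begin{itemize}
\item[(i)]
Let $H$ consist of the sketch points $x$ that are \textit{crowded}, meaning $\omega(\Nb(x))>W\Omega/k$.
Let $U$ consist of the other sketch points.
\item[(ii)]
For each $n\leq k$, compute a set $C_n$ of at most $n$ candidates that maximizes $G_U$ over all sets of at most $n$ centers, up to an additive error of $7\delta\Omega$ (see Lemma~\ref{lem.sparse}).
\item[(iii)]
Select candidates one at a time, each increasing $G_H$ as much as possible.
Let $D_n$ denote the first $n$ selections.
\item[(iv)]
Return $A\cup C_{k-2h}\cup D_h$ and $V=\max\{0,\,\Omega-G_U(C_k)-G_H(D_{k/\delta})-9\delta\Omega\}$.
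\end{itemize}

When there are as many components as centers, there may be no centers to spare for anchors.
The second solver therefore begins by measuring how many centers can be spared.

\medskip
\noindent\textbf{Solver II.}
Let $D$ be the rough $k$-solution and let $\Omega$ be its cost.
If $\Omega=0$, return $D$ and $V=0$.
If not, put $L=13\alpha/\delta^2$ and proceed as follows.
\begin{itemize}
\item[(i)]
Find the least $t\in[k]$ for which the rough $(k-t)$-solution costs more than $L\Omega$.
(The empty set has infinite cost.)
\item[(ii)]
As long as possible, either swap a member of $D$ for a candidate to save more than $\delta\Omega/k$, or add a candidate to $D$ to save more than $\delta\Omega/t$.
Then put $V=\max\{0,\,\cost(\nu,D)-10\delta\Omega\}$.
\item[(iii)]
While $|D|>k$, delete the center whose removal costs least.
Return $D$ and $V$.
\end{itemize}

Neither lower bound depends on a model for the data:

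\begin{theorem}
\label{thm.valid}
For fixed parameters, Solvers I and II run in time $m\cdot\operatorname{poly}(s,k)$ and satisfy \eqref{eq.solver} on every input.
In particular, the resulting certifiers satisfy \eqref{eq.sound}.
\end{theorem}

Recall that a finite measure $\pi$ is \textit{log-concave} if
\begin{equation}
\label{eq.lc}
\pi\big((1-t)X+tY\big)\geq\pi(X)^{1-t}\pi(Y)^t
\end{equation}
for all compact sets $X,Y$ and all $t\in(0,1)$.
By inner regularity, \eqref{eq.lc} then holds whenever the three sets are Borel.
Measures supported on lower-dimensional affine subspaces are allowed.
Our main result is the following.

\begin{theorem}
\label{thm.main}
For every $\epsilon\in(0,1)$ and $J\in\mathbb{N}$, there are parameters for Solver I for which the following holds.
Let $k$ and $m$ be arbitrary, and let $\mu$ be any mixture of at most $J$ log-concave distributions on $\mathbb{R}^m$ with mixing weights at least $w$.
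Take $\ell=\lceil8\epsilon^{-1}\log(1/\eta)\rceil$ and a sufficiently large $s=\operatorname{poly}(k/(w\eta))$, and draw $|T|\geq s$ data points independently from $\mu$.
Then the certifier runs in time $m\cdot\operatorname{poly}(k/(w\eta))$, and with probability at least $1-\eta$,
\begin{equation}
\label{eq.sharp}
\cost(\mu_T,\widehat C)\leq(1+\epsilon)B.
\end{equation}
The polynomials depend only on $\epsilon$ and $J$.
\end{theorem}

Together, \eqref{eq.sound} and \eqref{eq.sharp} say that $\widehat C$ is $(1+\epsilon)$-optimal and that $B$ certifies this.
The number of points read depends on neither $|T|$ nor $m$.
Some dependence on $w$ is unavoidable, since a component of weight $w$ can dominate the cost and yet be absent from $o(1/w)$ samples.
If the sketches are drawn directly from $\mu$, the same proof gives an approximation scheme for the optimal $k$-point quantizer of $\mu$.

For Gaussians, the number of components can grow with $k$.

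\begin{theorem}
\label{thm.gauss}
For every $\epsilon\in(0,1)$, there are $\delta$ and $\kappa$ such that the conclusion of Theorem~\ref{thm.main} holds for Solver II whenever $\mu$ is a mixture of at most $k$ Gaussians with mixing weights at least $w$ and covariances satisfying
\[
\tr\Sigma_j\geq\kappa\|\Sigma_j\|_{2\to2}.
\]
The polynomials depend only on $\epsilon$.
\end{theorem}

Spherical Gaussians satisfy this hypothesis once $m\geq\kappa$.
For $m<\kappa$, one may use a fixed-dimension approximation scheme as the solver (see the end of Section~\ref{sec.gauss}).
Thus, mixtures of $k$ spherical Gaussians admit $(1+\epsilon)$-approximation certificates for all $k$ and $m$, whatever their means and variances.

Finally, one can neither take $J=k$ in Theorem~\ref{thm.main} nor drop the covariance hypothesis in Theorem~\ref{thm.gauss}, unless $\mathrm{NP}\subseteq\mathrm{BPP}$:

\begin{theorem}
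\label{thm.hard}
There is $\epsilon_0>0$ for which it is NP-hard to approximate $\val_k(\mu)$ within a factor $1+\epsilon_0$, given the parameters of an equal-weight mixture $\mu$ of at most $k$ Gaussians with covariances of rank at most one.
\end{theorem}

\section{Discussion}

Our results show that the Monte Carlo approach to certification can be made arbitrarily sharp far beyond the isotropic, high-dimensional setting in which it was first analyzed.
They are statements about complexity and do not yet give a practical algorithm.
The sketch size has an absolute exponent, but the exponent of the running time is $O(1/\epsilon)$ for Solver II and grows very quickly with $J/\epsilon$ for Solver I.
It would be interesting to obtain an exponent that does not depend on $\epsilon$, or to prove the same guarantees for a fixed level of a convex hierarchy.
We also require the data set to be polynomially larger than $k$, and we do not know what happens when $|T|$ is comparable to $k$.
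Lastly, Gaussianity enters Theorem~\ref{thm.gauss} only through Lemma~\ref{lem.gauss cell}, which raises the question of whether that theorem extends to log-concave components of large effective rank.

\section{Proof of Theorem~\ref{thm.valid}}
\label{sec.valid}

Throughout, $\Ball(c,a)$ denotes the closed ball of radius $a$ about $c$.
There are at most $s^{1/\delta}$ candidates.
By \eqref{eq.average}, the best $n$ of them cost at most $(1+\delta)\val_n(\nu)$, which settles the case $k\leq k_0$ of Solver I.
Next, let $X$ be a set of sketch points and $C$ a set of centers.
Apply \eqref{eq.average} to the points of $X$ with positive gain, grouped by their nearest center.
This produces a set $C'$ of at most $|C|$ candidates with
\begin{equation}
\label{eq.gain average}
G_X(C')\geq G_X(C)-\delta\omega(X).
\end{equation}

Step (ii) of Solver I combines the shifting technique of \citet{Baker:94} with region growing (\citet{LeightonR:99}):

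\begin{lemma}
\label{lem.sparse}
For each $n\leq k$, one can find in time $m\cdot\operatorname{poly}(s,k)$ a set $C_n$ of at most $n$ candidates such that $G_U(C_n)\geq G_U(C)-7\delta\Omega$ for every $C\subseteq\mathbb{R}^m$ with $|C|\leq n$.
\end{lemma}

\begin{proof}
Points with $r(x)=0$ have no weight and no gain, and so we ignore them.
Divide $U$ into layers $\{(2/\delta)^i\leq r<(2/\delta)^{i+1}\}$ for $i\in\mathbb{Z}$.
Discard the lightest residue class of layers modulo $1/\delta$, which has weight at most $\delta\Omega$.
The other layers form \textit{bands} of $1/\delta-1$ consecutive layers.
Each band has a scale $\rho$ such that $\rho/Q\leq r<\rho$ on the band, and the values of $r$ in different bands differ by a factor greater than $2/\delta$.

Say that $c$ \textit{serves} $x$ if $\|x-c\|\leq(1-\delta)r(x)$.
Since $r$ is $1$-Lipschitz, this implies $\delta r(x)\leq r(c)\leq2r(x)$.
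Hence, the undiscarded points served by one center lie in a single band, and within $2\rho$ of each other.

We now carve each band into pieces.
For a remaining point $x$ of the band, let $X_i$ denote the remaining points of the band in $\Ball(x,2\rho i)$.
As long as there is such an $x$ with $\omega(X_1)>\delta\Omega/k$, take the least $i\geq1$ with $\omega(X_{i+1})\leq(1+\delta)\omega(X_i)$, remove $X_i$ as a \textit{piece}, and discard $X_{i+1}\setminus X_i$.
Put $i_0=\lceil2\delta^{-1}\log(W/\delta)\rceil$.
By \eqref{eq.RW}, we have $X_{i_0+1}\subseteq\Nb(x)$, and so $\omega(X_{i_0+1})\leq W\Omega/k$.
Since $(1+\delta)^{i_0}\geq W/\delta$, this forces $i\leq i_0$.
Thus every piece has weight at most $W\Omega/k$.
The points discarded while carving have total weight at most $\delta\Omega$.
Pieces of the same band are more than $2\rho$ apart, and so no center serves points of two pieces.

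For each piece $P$ and each $n'\leq W/\delta$, find by enumeration a set of at most $n'$ candidates that maximizes $G_P$.
Use dynamic programming to distribute a budget of $n$ among the pieces so as to maximize the sum of these gains, and let $C_n$ be the union of the selected sets.

Now take any $C$ with $|C|\leq n$.
The discarded points contribute at most $2\delta\Omega$ to $G_U(C)$.
A point served by no member of $C$ has $g(x,C)\leq2\delta r(x)^2$, and so such points contribute at most $2\delta\Omega$.
Among the points left over when the carving stops, each center serves weight at most $\delta\Omega/k$, for a total of at most $\delta\Omega$.
Group all other points by their nearest center in $C$, so that each group lies in one piece.
Dropping the groups of weight less than $\delta\Omega/k$ loses at most $\delta\Omega$ and leaves at most $W/\delta$ groups per piece.
By \eqref{eq.gain average}, passing to candidates loses at most another $\delta\Omega$.
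The result is feasible in the dynamic program.
\end{proof}

The function $G_H$ is monotone and submodular.
By \citet{NemhauserWF:78}, every nonempty set $C$ of candidates therefore satisfies
\begin{equation}
\label{eq.greedy}
G_H(D_n)\geq(1-e^{-n/|C|})G_H(C).
\end{equation}
(Trading extra centers for accuracy is familiar from bi-criteria algorithms for $k$-means; see \citet{MakarychevMSW:16}.)
Combining with \eqref{eq.gain average} gives $G_H(D_{k/\delta})\geq G_H(C)-2\delta\Omega$ for every $C\subseteq\mathbb{R}^m$ with $|C|\leq k$.
Since $\cost(\nu,C)\geq\cost(\nu,A\cup C)=\Omega-G_U(C)-G_H(C)$, we conclude that
\begin{equation}
\label{eq.lower}
\val_n(\nu)\geq\Omega-G_U(C_n)-G_H(D_{k/\delta})-9\delta\Omega
\qquad\text{for every }n\in[k].
\end{equation}
Taking $n=k$ proves \eqref{eq.solver} for Solver I.

We turn to Solver II, whose analysis uses a simple form of the isolated pairs of \citet{CohenAddadKM:16}.
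Step (ii) makes at most $k/\delta$ swaps and $t/\delta$ additions, and so the running time is polynomial.
Let $D$ be the set at the end of that step.
Let $O$ be the best set of at most $k$ candidates, so that $\cost(\nu,O)\leq\val_k(\nu)+\delta\Omega\leq2\Omega$.
Partition the sketch into clusters $\{X_o\}_{o\in O}$ and $\{X'_d\}_{d\in D}$ by nearest center.
Put $\Delta_o=\dist(o,O\setminus\{o\})$, and call $o$ \textit{matched} if some $d(o)\in D$ lies within $\delta\Delta_o$ of $o$.
Distinct matched centers have distinct partners, since $\delta<1/2$.

We claim that fewer than $3t$ centers are unmatched.
Indeed, $\dist(o,D)\leq\|x-o\|+\dist(x,D)$ for every $x$, and so
\[
\sum_{o\text{ unmatched}}\nu(X_o)\Delta_o^2
\leq\frac{2}{\delta^2}\big(\cost(\nu,O)+\cost(\nu,D)\big)
\leq\frac{6\Omega}{\delta^2}.
\]
Join each member of $O$ to one of its nearest neighbors in $O$.
No subgraph has more edges than vertices, and so this graph is $3$-colorable.
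If the claim failed, we could delete $t$ unmatched centers of one color and send their clusters to their nearest neighbors.
This would give $\val_{k-t}(\nu)\leq4\Omega+12\Omega/\delta^2\leq L\Omega/\alpha$, contradicting the choice of $t$.

For a matched center $o$, consider swapping $d(o)$ for $o$ and assigning $X_o\cup X'_{d(o)}$ to $o$.
Any $x\notin X_o$ has $\|x-o\|\geq\Delta_o/2$, and so $\|x-o\|\leq\|x-d(o)\|+2\delta\|x-o\|$.
Since $(1-2\delta)^{-2}\leq1+5\delta$ and step (ii) has terminated, it follows that
\[
-\frac{\delta\Omega}{k}
\leq\int_{X_o}\big(\|x-o\|^2-\dist(x,D)^2\big)\,d\nu+5\delta\int_{X'_{d(o)}}\dist(x,D)^2\,d\nu.
\]
For an unmatched center $o$, adding $o$ to $D$ shows that the first integral is at least $-\delta\Omega/t$.
Summing over $O$ gives $-4\delta\Omega\leq\cost(\nu,O)-\cost(\nu,D)+5\delta\Omega$.
Hence $\cost(\nu,D)\leq\val_k(\nu)+10\delta\Omega$, as required.

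\section{Proof of Theorem~\ref{thm.main}}
\label{sec.main}

Write $\mu=\sum_j\mu_j$, where $\mu_j=w_j\pi_j$ and each $\pi_j$ is a log-concave probability measure.
We first establish two properties of $\mu$: crowded regions need few centers, and deleting a small fraction of the centers costs little.
We then transfer both properties to the sketch.

The starting point is that slow growth at one scale propagates to all larger scales.

\begin{lemma}
\label{lem.growth}
Let $\pi$ be a finite log-concave measure, and take $a,p>0$ and $\Lambda\geq1$.
Suppose every $c$ in a finite set $F$ satisfies $\pi(\Ball(c,a))\geq p$ and $\pi(\Ball(c,7a))\leq\Lambda p$.
Then for every $z\in\mathbb{R}^m$ and $R\geq2$,
\[
\pi\bigg(\Ball(z,Ra)\cap\bigcup_{c\in F}\Ball(c,a)\bigg)\leq R^{3\log_2\Lambda}\,p.
\]
\end{lemma}

\begin{proof}
Rescale so that $a=1$.
Take $c\in F$ and $\rho\geq3$, and let $c_1,\ldots,c_n$ be a maximal subset of $F\cap\Ball(c,2\rho)$ with pairwise distances greater than $\rho$.
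The unit balls about the points $c+(3/\rho)(c_i-c)$ are disjoint and lie in $\Ball(c,7)$.
Each is a convex combination of $\Ball(c,1)$ and $\Ball(c_i,1)$, and so it has measure at least $p$ by \eqref{eq.lc}.
Thus $n\leq\Lambda$, meaning $F\cap\Ball(c,2\rho)$ is covered by at most $\Lambda$ balls of radius $\rho$ centered in $F$.

By iteration, $F\cap\Ball(c,3\cdot2^i)$ is covered by at most $\Lambda^i$ balls of radius $3$ centered in $F$.
Enlarging these to radius $4$, we see that the unit balls about the points of $F\cap\Ball(c,3\cdot2^i)$ have a union of measure at most $\Lambda^{i+1}p$.
The members of $F$ whose unit balls meet $\Ball(z,R)$ lie within $2R+2\leq3R$ of each other.
It remains to take $i=\lceil\log_2R\rceil$ and note that $i+1\leq3\log_2R$.
\end{proof}

The next lemma is the dichotomy described in the introduction.
Given a finite anchor set $A$, define $r$, $g$ and $\Nb$ as before, and put $d\bar\omega=r^2\,d\mu$ and $\bar\Omega=\cost(\mu,A)$.
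The essential point is that the exponent $d$ does not depend on $R$.

\begin{lemma}
\label{lem.crowded}
For every $\theta\in(0,1)$, there is $d=d(\delta,\theta,J)\geq1$ with the following property.
Suppose $\bar\Omega>0$, $R\geq2$, and $|C|\leq n$.
Then there is $C'\subseteq C$ with $|C'|\leq\theta n$ such that the set
\[
E(A,C,C')=\Big\{x:g(x,C)-g(x,C')>\delta r(x)^2,~\bar\omega(\Nb(x))>R^d\bar\Omega/n\Big\}
\]
satisfies $\bar\omega(E(A,C,C'))\leq2\delta\bar\Omega$.
\end{lemma}

\begin{proof}
Starting from $C'=\emptyset$, add members of $C$ as long as one of them lowers $\cost(\mu,A\cup C')$ by more than $\bar\Omega/(\theta n)$.
This stops with $|C'|\leq\theta n$.
For each $c\in C$, the function $f_c(x)=\dist(x,A\cup C')^2-\|x-c\|^2$ then satisfies
\begin{equation}
\label{eq.marginal}
\int\max\{f_c,0\}\,d\mu\leq\frac{\bar\Omega}{\theta n}.
\end{equation}
The set $E=E(A,C,C')$ is covered by the open sets $Y_c=\{x:f_c(x)>\delta r(x)^2\}$.

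Fix $c$ for which $Y_c$ is nonempty.
Every $x\in Y_c$ has $\|x-c\|<(1-\delta/2)r(x)$, and so $\delta r(x)/2<r(c)<2r(x)$.
Let $a=a_c$ be the integer power of $2$ in $[2r(c)/\delta,4r(c)/\delta)$.
Then
\begin{equation}
\label{eq.scale}
Y_c\subseteq\Ball(c,a),
\qquad
\delta a/8\leq r\leq a\quad\text{on }Y_c.
\end{equation}
In particular, $f_c\geq\delta^3a^2/64$ on $Y_c$.
The two distances that define $f_c$ are $1$-Lipschitz and at most $a$ on $Y_c$.
Hence, moving a point of $Y_c$ by $b\leq a$ lowers $f_c$ by at most $5ab$.
Put $t=\delta^3/5120$.
Every point of $(1-t)Y_c+t\Ball(c,7a)$ lies within $8ta$ of a point of $Y_c$, and so $f_c\geq\delta^3a^2/128$ on this set.
By \eqref{eq.lc} and \eqref{eq.marginal}, every $j$ satisfies
\begin{equation}
\label{eq.expand}
\frac{\delta^3}{128}\Big(a^2\mu_j(Y_c)\Big)^{1-t}\Big(a^2\mu_j(\Ball(c,7a))\Big)^t\leq\frac{\bar\Omega}{\theta n}.
\end{equation}

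Put $p=\delta\bar\Omega/(Jn)$ and $d\bar\omega_j=r^2\,d\mu_j$.
Call the pair $(j,c)$ \textit{heavy} if $a_c^2\mu_j(Y_c)\geq p$.
By \eqref{eq.scale}, the sum of $\bar\omega_j(Y_c)$ over all other pairs is at most $Jnp=\delta\bar\Omega$.
For a heavy pair, \eqref{eq.scale} and \eqref{eq.expand} give
\[
\mu_j(\Ball(c,a))\geq\frac{p}{a^2},
\qquad
\mu_j(\Ball(c,7a))\leq\Lambda\frac{p}{a^2},
\qquad
\Lambda:=\Big(\frac{128J}{\delta^4\theta}\Big)^{1/t}.
\]
Let $Z_{j,a}$ denote the union of the sets $Y_c$ for which $(j,c)$ is heavy and $a_c=a$.
By Lemma~\ref{lem.growth} and \eqref{eq.scale},
\[
\bar\omega_j\big(Z_{j,a}\cap\Ball(z,Ra)\big)\leq R^{3\log_2\Lambda}\,p
\qquad\text{for every }z.
\]

This controls the growth of each $Z_{j,a}$ on its own, but its points could still be crowded by mass from elsewhere.
We rule this out by double counting.
If $x\in Z_{j,a}$ and $z\in\Nb(x)$, then $x\in\Ball(z,Ra)$ and $\delta a/(8Q)\leq r(z)\leq Qa$.
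For a given $z$, the latter condition allows at most $M=1+\log_2(8Q^2/\delta)$ values of $a$.
Fubini's theorem then gives
\[
\sum_{j,a}\int_{Z_{j,a}}\bar\omega(\Nb(x))\,d\bar\omega_j(x)
\leq JMR^{3\log_2\Lambda}\,p\,\bar\Omega
\leq\delta\bar\Omega\cdot\frac{R^d\bar\Omega}{n},
\]
where $d=3\log_2\Lambda+\log_2M$.
By Markov's inequality, $\sum_{j,a}\bar\omega_j(Z_{j,a}\cap E)\leq\delta\bar\Omega$.
Adding the pairs that are not heavy completes the proof.
\end{proof}

For the second property, we use two dimension-free estimates.

\begin{proposition}[Theorem~1 in \citet{Latala:99}; Lemma~3.1 in \citet{Borell:74}, integrated]
\label{prop.lc}
There is an absolute constant $K_0\geq1$ such that for every log-concave probability measure $\pi$ and every ball $\Ball(c,a)$, the following hold:
\begin{itemize}
\item[(i)]
If $\pi(\Ball(c,a))\leq2/3$, then $\pi(\Ball(c,ta))\leq K_0t\,\pi(\Ball(c,a))$ for every $t\in[0,1]$.
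\item[(ii)]
If $\pi(\Ball(c,a))\geq2/3$, then $\int\|x-c\|^4\,d\pi\leq(K_0a)^4$.
\end{itemize}
\end{proposition}

Given a finite set $D$ with $|D|\geq2$ and a center $c\in D$, put
\[
u(x)=\|x-c\|,
\qquad
v(x)=\dist(x,D\setminus\{c\}),
\qquad
Z_c=\{x:u(x)<v(x)\}.
\]
The cells $Z_c$ are disjoint, and deleting $c$ raises the cost by the integral of $v^2-u^2$ over $Z_c$.

\begin{lemma}
\label{lem.cell}
Put $K=1+144K_0^2$.
If $\pi$ is a log-concave probability measure and $\pi(Z_c)\leq1/2$, then
\[
\int_{Z_c}(v^2-u^2)\,d\pi\leq K\int_{Z_c}u^2\,d\pi.
\]
\end{lemma}

\begin{proof}
Put $\Delta=v(c)$.
Since $\Ball(c,\Delta/3)\subseteq Z_c$, Proposition~\ref{prop.lc}(i) gives $\pi(\Ball(c,\Delta/(6K_0)))\leq\pi(Z_c)/2$.
Thus $\int_{Z_c}u^2\,d\pi\geq\Delta^2\pi(Z_c)/(72K_0^2)$.
Meanwhile, $v\leq u+\Delta$ implies $v^2-u^2\leq u^2+2\Delta^2$.
\end{proof}

Each component gives mass greater than $1/2$ to at most one cell.
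If $|D|\geq2J$, then Lemma~\ref{lem.cell} applies to every component for at least half of the centers.
Averaging over these centers, we find $c\in D$ with
\begin{equation}
\label{eq.delete}
\cost(\mu,D\setminus\{c\})\leq\big(1+2K/|D|\big)\cost(\mu,D).
\end{equation}

To pass to the sketch, we combine a sensitivity bound, in the sense of \citet{LangbergS:10}, with a standard sample compression argument.
The following lemma holds for any number of components.

\begin{lemma}
\label{lem.sample}
Let $\{f_y\}$ be a jointly measurable family of functions indexed by $y\in(\mathbb{R}^m)^q$.
Suppose that for each $y$, there is a nonempty set $C_y$ of at most $n$ centers with $0\leq f_y\leq\dist(\cdot,C_y)^2$.
Take $\xi,\zeta\in(0,1)$, and let $\nu$ be the empirical measure of $s\geq\operatorname{poly}(nq/(w\xi\zeta))$ independent draws from $\mu$, for a suitable absolute polynomial.
Then with probability at least $1-\zeta$, every $q$-tuple $y$ of these draws satisfies
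\[
\bigg|\int f_y\,d\nu-\int f_y\,d\mu\bigg|\leq\xi\cost(\mu,C_y).
\]
\end{lemma}

\begin{proof}
Let $z_j$ be the mean of $\pi_j$ and put $\sigma_j^2=\int\|x-z_j\|^2\,d\pi_j$.
Take $|C|\leq n$ and any $a>0$ with $a^2\geq2\cost(\pi_j,C)$.
By Markov's inequality, some $c\in C$ has $\pi_j(\Ball(c,a))\geq1/(2n)$.
Proposition~\ref{prop.lc}(i) then forces $\pi_j(\Ball(c,2K_0na))>2/3$, and so part (ii) gives $\sigma_j^2+\|z_j-c\|^2=O(n^2a^2)$.
It follows that
\[
\sigma_j^2+\dist(z_j,C)^2\leq O(n^2/w)\cost(\mu,C).
\]
If $\cost(\mu,C_y)=0$, then $f_y$ vanishes on the support of $\mu$ and there is nothing to prove.
Otherwise, the triangle inequality gives
\[
\tilde f_y(x):=\frac{f_y(x)}{\cost(\mu,C_y)}
\leq F(x):=O(n^2/w)\Big(1+\min_j\frac{\|x-z_j\|^2}{\sigma_j^2}\Big),
\]
where $0/0=0$.
Proposition~\ref{prop.lc}(ii), applied to $\Ball(z_j,\sqrt3\sigma_j)$, shows that $\int F^2\,d\mu=O(n^4/w^2)$.

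Put $M=8(\xi\zeta)^{-1}\int F^2\,d\mu$.
Then $\max\{F-M,0\}$ has $\mu$-integral at most $\xi\zeta/8$, and with probability at least $1-\zeta/2$, it has $\nu$-integral at most $\xi/4$.
It therefore suffices to control the functions $\min\{\tilde f_y,M\}$ to accuracy $\xi/2$.
Fix a tuple of indices and condition on the corresponding draws.
By Hoeffding's inequality for the other draws, the deviation exceeds $qM/s+\xi/4$ with probability at most $2\exp(-(s-q)\xi^2/(8M^2))$.
A union bound over the $s^q$ tuples finishes the proof.
\end{proof}

Put $\xi=\delta^2/(20k)$.
A set of at most $2k/\delta$ candidates is determined by $2k/\delta^2$ sample points.
By Lemma~\ref{lem.sample}, the following holds except with probability $\zeta=\eta/(3\ell+1)$:
\begin{equation}
\label{eq.uniform}
|\cost(\nu,C)-\cost(\mu,C)|\leq\xi\cost(\mu,C)
\quad\text{for every nonempty set $C$ of at most $2k/\delta$ candidates.}
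\end{equation}
Each sketch consists of $s$ independent draws from $\mu$, and so we may assume \eqref{eq.uniform} for all $\ell$ sketches.
We may also assume it for $\mu_T$, whose candidates include those of the sketches.
We claim that it suffices to prove that the output $(C,V)$ on each sketch satisfies
\begin{equation}
\label{eq.goal}
\cost(\nu,C)-V\leq\tfrac{\epsilon}{8}\val_k(\nu).
\end{equation}
Indeed, \eqref{eq.goal} implies $\cost(\nu,C)\leq V/(1-\epsilon/8)$, and our choice of $\ell$ gives $\eta^{-1/\ell}\leq e^{\epsilon/8}$.
For $\delta\leq\epsilon/8$, it follows that
\begin{equation}
\label{eq.finish}
\cost(\mu_T,\widehat C)\leq\frac{1+\xi}{1-\xi}\cdot\frac{e^{\epsilon/8}}{1-\epsilon/8}\cdot B\leq(1+\epsilon)B.
\end{equation}

We select $\gamma$ and $\delta$ at the end.
Given these, put $k_0=4J/\gamma$ and $\theta=\delta^2\gamma/2$, take $d$ from Lemma~\ref{lem.crowded}, and put $W=R^d$.
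Since $d$ does not depend on $R$, we may fix $R$ so large that \eqref{eq.RW} holds.
If $k\leq k_0$ or $\Omega=0$, then \eqref{eq.goal} is immediate, and so we assume otherwise.
In particular, $h\geq\max\{2J,\gamma k/2\}$.

Apply Lemma~\ref{lem.sample} to two more families on each sketch, both with $C_y=A$.
The first consists of the functions $r^21_{\Nb(x)}$, indexed by $A$ and a sketch point $x$.
The second consists of the functions $r^21_{E(A,C,C')}$ with $n=k/\delta$, indexed by $A$ and by sets $C,C'$ of at most $k/\delta$ candidates.
(An empty $C'$ can be encoded by a point of $A$.)
The total failure probability is now at most $(3\ell+1)\zeta=\eta$.

By the first family and \eqref{eq.uniform}, every crowded sketch point $x$ satisfies
\[
\bar\omega(\Nb(x))>\frac{W(1-\xi)\bar\Omega}{k}-\xi\bar\Omega\geq\frac{R^d\bar\Omega}{k/\delta}.
\]
Apply Lemma~\ref{lem.crowded} to $D_{k/\delta}$ to get a subset $C'$ of size at most $\theta k/\delta\leq\delta h$.
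By the second family, the set $E=E(A,D_{k/\delta},C')$ has $\omega(E)\leq(2\delta+\xi)\bar\Omega\leq3\delta\Omega$.
Every $x\in H\setminus E$ has $g(x,D_{k/\delta})-g(x,C')\leq\delta r(x)^2$, and so $G_H(C')\geq G_H(D_{k/\delta})-4\delta\Omega$.
Then \eqref{eq.greedy} gives
\begin{equation}
\label{eq.flat}
G_H(D_h)\geq G_H(D_{k/\delta})-5\delta\Omega.
\end{equation}
In words, the greedy algorithm collects nearly all of its gain in the first $h$ steps.

Let $C=A\cup C_{k-2h}\cup D_h$ be the output.
By \eqref{eq.flat} and \eqref{eq.lower},
\[
\cost(\nu,C)\leq\Omega-G_U(C_{k-2h})-G_H(D_h)\leq\val_{k-2h}(\nu)+14\delta\Omega.
\]
Since $A\cup C_k\cup D_h$ has at most $k+2h$ members, \eqref{eq.flat} also gives
\[
V\geq\Omega-G_U(C_k)-G_H(D_h)-14\delta\Omega\geq\val_{k+2h}(\nu)-14\delta\Omega.
\]

It remains to compare these values.
Given integers $2J\leq a\leq b\leq2k$, start from the best set of at most $b$ candidates for $\nu$, and apply \eqref{eq.delete} until at most $a$ remain.
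By \eqref{eq.average} and \eqref{eq.uniform},
\[
\val_a(\nu)\leq(1+2\delta)(b/a)^{2K}\val_b(\nu).
\]
In particular, $\Omega\leq\alpha\val_h(\nu)\leq2\alpha(2/\gamma)^{2K}\val_k(\nu)$.
Altogether,
\[
\cost(\nu,C)-V
\leq\bigg[(1+2\delta)\Big(\frac{1+2\gamma}{1-2\gamma}\Big)^{2K}-1+56\alpha\delta\Big(\frac{2}{\gamma}\Big)^{2K}\bigg]\val_k(\nu).
\]
Choosing first $\gamma$ and then $\delta$ sufficiently small in terms of $\epsilon$ yields \eqref{eq.goal}.

\section{Proof of Theorem~\ref{thm.gauss}}
\label{sec.gauss}

For a Gaussian of large effective rank, the constant in Lemma~\ref{lem.cell} can be made arbitrarily small.
We prove this by showing that sets expand rapidly at every scale.
Large scales are handled by isoperimetry, where $\Phi$ denotes the standard normal distribution function:

\begin{proposition}[Gaussian isoperimetric inequality, \citet{Borell:75}]
\label{prop.iso}
Let $\pi$ be Gaussian with covariance $\Sigma\neq0$, let $Y$ be compact, and put $Y^+=Y+\Ball(0,b\|\Sigma\|_{2\to2}^{1/2})$.
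Then $\pi(Y^+)\geq\Phi(\Phi^{-1}(\pi(Y))+b)$.
\end{proposition}

Small scales are handled by the following estimate.

\begin{lemma}
\label{lem.gauss ball}
Let $\pi$ be Gaussian with covariance eigenvalues $\lambda_1,\ldots,\lambda_m$.
Then for every $c$ and $a>0$,
\[
\pi(\Ball(c,\sqrt2a))\geq\frac16\sum_{i\in[m]}\min\{\lambda_i/a^2,1\}\cdot\pi(\Ball(c,a)).
\]
\end{lemma}

\begin{proof}
Let $P$ be the law of $\|x-c\|^2$ under $\pi$.
If $b_1,\ldots,b_m$ are the coordinates of the mean of $x-c$ in an eigenbasis, then the Laplace transform of $P$ is
\[
\psi(z)=\prod_{i\in[m]}(1+2\lambda_iz)^{-1/2}\exp\Big(-\frac{b_i^2z}{1+2\lambda_iz}\Big),
\qquad\text{and so}\qquad
-\frac{\psi'(z)}{\psi(z)}=\sum_{i\in[m]}\Big(\frac{\lambda_i}{1+2\lambda_iz}+\frac{b_i^2}{(1+2\lambda_iz)^2}\Big).
\]
The last sum is the Laplace transform of a positive measure $P'$ on $[0,\infty)$ that dominates $\sum_{\lambda_i>0}\frac12e^{-y/(2\lambda_i)}\,dy$.
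Hence the measure $y\,dP(y)$ equals $P*P'$, which implies
\[
2a^2P([0,2a^2])\geq P([0,a^2])\,P'([0,a^2]).
\]
Finally, $P'([0,a^2])\geq\sum_{\lambda_i>0}\lambda_i(1-e^{-a^2/(2\lambda_i)})\geq\frac13\sum_i\min\{\lambda_i,a^2\}$.
\end{proof}

\begin{lemma}
\label{lem.gauss cell}
For every $\tau>0$, there is $\kappa\geq1$ with the following property.
If $\pi$ is Gaussian with $\tr\Sigma\geq\kappa\|\Sigma\|_{2\to2}$ and $\pi(Z_c)\leq1/2$, then
\[
\int_{Z_c}(v^2-u^2)\,d\pi\leq\tau\int_{Z_c}u^2\,d\pi.
\]
\end{lemma}

\begin{proof}
We may assume $\lambda:=\|\Sigma\|_{2\to2}>0$, since otherwise $\pi(Z_c)=0$.
Fix $\beta\in(0,1)$.
For each integer power $a$ of $2$, put
\[
Y_a=\big\{x:a/2\leq v(x)\leq a,~u(x)\leq(1-\beta)v(x)\big\},
\qquad
Y_a^+=Y_a+\Ball(0,\beta a/8).
\]
Then $Y_a\subseteq\Ball(c,a)$.
Since $u$ and $v$ are $1$-Lipschitz, we also have $Y_a^+\subseteq Z_c\cap\{v>a/4\}$.
We claim that
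\[
\pi(Y_a^+)\geq\Lambda\pi(Y_a),
\qquad
\Lambda:=\min\Big\{(\sqrt\kappa/6)^{\beta/24},\,e^{\beta^2\sqrt\kappa/128}\Big\}.
\]
To prove this, we may assume $\pi(Y_a)>0$.

If $a^2\leq\sqrt\kappa\lambda$, then $\sum_i\min\{\lambda_i/a^2,1\}\geq\tr\Sigma/(\sqrt\kappa\lambda)\geq\sqrt\kappa$.
By Lemma~\ref{lem.gauss ball}, we have $\pi(\Ball(c,\sqrt2a))\geq(\sqrt\kappa/6)\pi(Y_a)$.
The set $Y_a^+$ contains $(1-t)Y_a+t\Ball(c,\sqrt2a)$ for $t=\beta/24$, and so the claim follows from \eqref{eq.lc}.

If $a^2>\sqrt\kappa\lambda$, then apply Proposition~\ref{prop.iso} with $b=\beta\kappa^{1/4}/8$.
Put $z=\Phi^{-1}(\pi(Y_a^+))$, and note that $z\leq0$ because $\pi(Z_c)\leq1/2$.
Since $\Phi$ is log-concave,
\[
\frac{\pi(Y_a)}{\pi(Y_a^+)}\leq\frac{\Phi(z-b)}{\Phi(z)}\leq\frac{\Phi(-b)}{\Phi(0)}\leq e^{-b^2/2},
\]
which again gives the claim.

Summing over $a$, the union $Y=\bigcup_aY_a$ satisfies
\[
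\int_Yv^2\,d\pi
\leq\frac1\Lambda\sum_aa^2\pi(Y_a^+)
\leq\frac1\Lambda\int_{Z_c}\sum_{a<4v(x)}a^2\,d\pi(x)
\leq\frac{22}{\Lambda}\int_{Z_c}v^2\,d\pi.
\]
On $Z_c\setminus Y$, we have $u>(1-\beta)v$.
Therefore $\int_{Z_c}u^2\,d\pi\geq(1-\beta)^2(1-22/\Lambda)\int_{Z_c}v^2\,d\pi$.
Now take $\beta$ small and then $\kappa$ large.
\end{proof}

We now analyze step (iii) of Solver II, which is the reverse greedy algorithm (see \citet{ChrobakKY:06}).
Take $\delta\leq\epsilon/(96\alpha)$, put $\theta=\delta/(8L+6)$ and $\tau=\theta\delta^2/2$, and take $\kappa$ from Lemma~\ref{lem.gauss cell}.
As in Section~\ref{sec.main}, we may assume \eqref{eq.uniform} for the sketches and for $\mu_T$, and by \eqref{eq.finish}, it suffices to verify \eqref{eq.goal}.
Suppose the current set $D$ has $k+n$ members, where $1\leq n\leq t/\delta$.

First, consider the deletions made while $n>\theta t$.
Since there are at most $k$ components, at least $n$ cells have mass at most $1/2$ under every component.
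By Lemma~\ref{lem.gauss cell}, one of these centers can be deleted while multiplying $\cost(\mu,D)$ by at most $1+\tau/n$.
By \eqref{eq.uniform}, the solver's deletion multiplies $\cost(\nu,D)$ by at most $(1+\tau/n)(1+3\xi)$.
There are at most $t/\delta\leq k/\delta$ such deletions, and so their combined factor is at most
\[
\exp\Big(\frac{\tau}{\theta\delta}+\frac{3\xi k}{\delta}\Big)\leq1+\delta.
\]
The cost at the start of step (iii) is at most $\Omega$, and so it rises by at most $\delta\Omega$.

Next, consider the deletions made while $n\leq\theta t$.
By the minimality of $t$, there is a set $O$ of at most $k-t+1$ centers with $\cost(\nu,O)\leq L\Omega$.
Let $D'\subseteq D$ consist of one nearest center to each member of $O$.
Then $\dist(x,D')\leq2\dist(x,O)+\dist(x,D)$ for every $x$.
Since cells are disjoint, the individual deletion costs of the members of $D\setminus D'$ sum to at most
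\[
\cost(\nu,D')\leq8L\Omega+2\cost(\nu,D).
\]
Moreover, $|D\setminus D'|\geq t$.
As long as $\cost(\nu,D)\leq3\Omega$, each deletion therefore costs at most $(8L+6)\Omega/t$.
There are at most $\theta t$ such deletions, and so by induction, the cost stays below $3\Omega$ and rises by at most $\delta\Omega$.

Overall, the output $C$ satisfies $\cost(\nu,C)-V\leq12\delta\Omega\leq12\alpha\delta\val_k(\nu)$, which gives \eqref{eq.goal} and proves the theorem.

For spherical Gaussians in dimension $m<\kappa$, run the approximation scheme of \citet{FriggstadRS:16} on the sketch with accuracy $\delta$, let $V$ be the resulting cost divided by $1+\delta$, and replace the centers by candidates using \eqref{eq.average}.
Then \eqref{eq.solver} and \eqref{eq.goal} hold on every input, and \eqref{eq.finish} applies as before.

\section{Proof of Theorem~\ref{thm.hard}}
\label{sec.hard}

We take the vertex cover reduction of \citet{AwasthiCKS:15}, in its bounded-degree form (cf.\ \citet{LeeSW:17}), and add components that absorb two centers each.
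Vertex cover is APX-hard on cubic graphs (\citet{AlimontiK:00}).
Subdividing every edge twice removes all triangles and raises the cover number by the original number of edges.
Hence, for some $\beta\in(0,1)$, the following is NP-hard: given a triangle-free graph of maximum degree $3$ with $n$ edges and an integer $b\in[n/3,n]$, decide whether its cover number $\tau$ satisfies $\tau\leq b$ or $\tau\geq(1+\beta)b$.

Place a point mass at $e_u+e_v$ for each edge $uv$.
Add $n$ one-dimensional Gaussians of variance $3$ on parallel lines, at distance at least $M$ from each other and from the point masses, where $M$ is a large constant.
Put $k=2n+b$.
We give each of the $2n$ components mass $1$, which only rescales the objective.
The optimal cost of one of the Gaussians is $3$ with one center and $q=3-6/\pi<5/4$ with two.

A direct calculation shows that a cluster $F$ of edges costs $|F|-1+y_F$, where $y_F$ is the average number of edges of $F$ that are disjoint from a given edge of $F$.
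If $\tau\leq b$, then the edges split into exactly $b$ stars, and so the optimal value is at most $n-b+nq$.

For a lower bound, note that $y_F=0$ only if $F$ is a star.
Otherwise $y_F\geq2/5$, since each edge meets at most four others.
In that case, some edge of $F$ is disjoint from at most $y_F$ others, and so $F$ has a cover of size at most $2+y_F$.
Either way, $F$ has a cover of size at most $1+4y_F$.
It follows that any partition of the edges into $j$ clusters costs at least
\[
n-j+\frac{\tau-j}{4}=n+\frac{\tau}{4}-\frac54j.
\]
Now take any $k$ centers.
Each is at distance less than $M/2$ from at most one of the $n+1$ supports, namely the lines and the set of point masses.
If $j$ centers are this close to the point masses, then the displayed bound still holds, since a point that uses a distant center pays $M^2/4\geq5/4$ and may be counted as its own cluster.
A Gaussian with $i$ nearby centers costs at least $q-\frac54(i-2)-\beta/24$ once $M$ is large.
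For $i\geq3$, this holds because the bound is negative, and for $i=0$, because the cost is at least $M^2/4$.
For $i\in\{1,2\}$, it holds because the optimal cost with squared distances truncated at $M^2/4$ tends to $3$ and $q$, respectively, as $M\to\infty$.

Summing these bounds, the optimal value is at least
\[
n-b+nq+\frac{\tau-b}{4}-\frac{\beta n}{24}.
\]
If $\tau\geq(1+\beta)b$, then this exceeds $n-b+nq$ by at least $\beta n/24$.
Since $n-b+nq<3n$, we may take $\epsilon_0=\beta/72$.

\end{document}
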